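\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{Restless Bandits with Constrained Arms:\\ A Short Proof of Indexability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the restless bandit model of Mehta, Meshram, Kaza and Merchant,
in which information sources have hidden quality and random availability.
Their main theorem says that a positively correlated source is indexable
when the discount factor is below $1/3$. We prove it in four sentences from
the definitions, for discount factors up to $1/2$ and any correlation. The
proof applies a known estimate to all policies before optimizing, so it needs
no dynamic program, optimal policy, threshold or derivative. A separate short
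argument shows that positively correlated sources with nonnegative rewards
are indexable for every discount factor. We also determine exactly when the
threshold property behind the original proof holds for all subsidies.
\end{abstract}

\section{Introduction}

Consider an agent who follows $N$ sources in a network and has time to
consult $M$ of them per slot. Each source drifts between having relevant
information and having none, and only a consultation reveals which is the
case. A source can also be unavailable. It can then still be consulted, but
its information is worth less.

Mehta, Meshram, Kaza and Merchant \cite{MMKM} model this as a restless
multi-armed bandit and apply the policy of Whittle \cite{Whittle}. That
policy ranks arms by the subsidy at which resting becomes as good as playing.
The ranking makes sense when the arms are \emph{indexable}, meaning that a
larger subsidy never takes away the optimality of resting. The main theorem
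of \cite{MMKM}, Theorem~2 there, asserts indexability for positively
correlated arms and discount factor $\beta<1/3$. Its proof passes through
convexity and monotonicity of value functions, a threshold theorem, a lemma
from \cite{MMG} on the motion of thresholds, and bounds on derivatives in
the subsidy.

Let us recall the related results. The use of discounted resting time to
prove indexability goes back to \cite{Whittle}. The simplest small-discount
arguments we know are those of Akbarzadeh and Mahajan \cite{AM} and of Liu,
Weber and Zhang \cite{LWZ}, and both already have the constant $1/2$. The
first treats countable state spaces. It bounds increments of the value
function by activation counts of optimal policies, derives a criterion on the
transition matrices, and specializes it. The second treats a belief-state
model through the optimal resting time, a one-sided derivative of the value
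function.

For arms that are always available, Liu and Zhao \cite{LZ} prove indexability
for all $\beta$ using closed-form value functions. Mate et al.\ \cite{Mate}
deduce it from forward or reverse threshold structure in a related two-state
model. Meshram, Krishna and Kaza \cite{MKK} give sufficient conditions for
three states by bounding the sensitivity of the value to the subsidy.
Availability constraints were studied for observed states in \cite{DPY}.
Kaza et al.\ \cite{Kaza} treat hidden states when unavailable arms cannot be
played, under restrictions on the transition probabilities.

This paper has three results.
\begin{itemize}
\item Theorem~\ref{thm:main} contains the main theorem of \cite{MMKM}, and
its proof uses nothing but the definitions. The underlying estimate is the
one in \cite{AM,LWZ}, and we do not claim it or the constant $1/2$ as new.
The simplification is to apply it to every policy before optimizing, which
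removes all the other steps.
\item Theorem~\ref{thm:all} removes the restriction on $\beta$ when rewards
are nonnegative, without closed forms or derivatives. To our knowledge this
is new for the model of \cite{MMKM}.
\item Theorem~\ref{thm:threshold} corrects the threshold theorem of
\cite{MMKM}, which can fail at negative subsidies.
\end{itemize}
A reader who wants only the short proof may skip Section~\ref{sec:structure}.

\section{Preliminaries and Model Description}

Indexability concerns one arm at a time, so we describe a single source. In
slot $t=1,2,\dots$ it has a hidden quality $X(t)\in\{0,1\}$ and an observed
availability $Y(t)\in\{0,1\}$. The agent either plays, $A(t)=1$, or rests,
$A(t)=0$. Given the past and the action, the next quality and availability
are independent, with
\[
\Pr(X(t+1)=0\mid X(t)=i)=\mu_i,\qquad \Pr(Y(t+1)=1\mid A(t)=a)=\theta^a .
\]
A play reveals $X(t)$ and earns $R_{Y(t)}X(t)$, where $R_1=r$, $R_0=\eta$
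and $r>\eta$. A rest reveals nothing about $X(t)$.

The agent's state is $s=(p,y)\in S=[0,1]\times\{0,1\}$, where $p$ is the
conditional probability of quality $1$ and $y$ is the availability. The
belief used in \cite{MMKM} is $\pi=1-p$. Put
\[
\lambda=\mu_0-\mu_1,\qquad \tau(p)=1-\mu_0+\lambda p .
\]
The next belief is $\tau(p)$ after a rest, and $\tau(i)$ after a play that
reveals $i$. The arm is \emph{positively correlated} if $\lambda>0$.

\section{A Single-armed Bandit Problem}

Let $0<\beta<1$, and let each rest earn a subsidy $w\in\mathbb R$. A policy
$\phi$ chooses actions from the observed history. Its value from state $s$ is
\begin{equation}\label{eq:J}
J_\phi(s,w)=\mathrm E^\phi_s\sum_{t\ge1}\beta^{t-1}
\bigl[A(t)R_{Y(t)}X(t)+w(1-A(t))\bigr].
\end{equation}
The values of playing first and of resting first are
\[
V_T(s,w)=\sup_{\phi:\,A(1)=1}J_\phi(s,w),\qquad
V_{NT}(s,w)=\sup_{\phi:\,A(1)=0}J_\phi(s,w).
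\]
The optimal value is $V=\max\{V_T,V_{NT}\}$, and the advantage of playing is
$D=V_T-V_{NT}$. When $w$ is fixed we omit it and write $D_y(p)=D(p,y)$.

\subsection{Structural Results}\label{sec:structure}

In this subsection we assume
\begin{equation}\label{eq:ass}
\mu_0>\mu_1,\qquad r>\eta\ge0 .
\end{equation}
Write $x^\pm=\max\{\pm x,0\}$. For a bounded function $f$ on $S$, let
$E_af(p)=\theta^af(p,1)+(1-\theta^a)f(p,0)$ and
\[
Pf(p)=\beta\bigl[p\,E_1f(\tau(1))+(1-p)\,E_1f(\tau(0))\bigr],\qquad
Qf(p)=\beta\,E_0f(\tau(p)).
\]
These operators are linear and order preserving, and they multiply constants
by $\beta$. The function $Pf$ is always affine. If $f$ is nondecreasing in
$p$, so are $Pf$ and $Qf$.

By standard discounted dynamic programming \cite{Bertsekas}, $V$ is the
unique bounded solution of
\begin{equation}\label{eq:DP}
V(p,y)=\max\{R_yp+PV(p),\ w+QV(p)\},
\end{equation}
and the two terms are $V_T$ and $V_{NT}$. In particular,
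\[
D_1(p)-D_0(p)=\kappa p,\qquad\text{where }\kappa=r-\eta .
\]
We write $d=D_0(0)=D_1(0)$. The words ``by iteration'' will refer to the
following fact: the fixed point of a sup-norm contraction lies in every
nonempty closed set of functions that the contraction maps into itself.

\begin{lemma}\label{lem:shape}
Assume \eqref{eq:ass} and fix $w$. Then $D_0$ and $D_1$ are continuous,
$D_1$ is nondecreasing, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $D_0$ is nondecreasing;
\item[(b)] $D_0<0$ everywhere;
\item[(c)] $d\ge0$ and $D_0$ is strictly decreasing.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By iteration of \eqref{eq:DP}, $V$ is continuous and nondecreasing in $p$.
So $D$ is continuous, and the affine functions $V_T(\cdot,y)$ have slopes
$0\le\sigma_0\le\sigma_1$. By iteration of $f\mapsto\max\{V_T,w+Qf\}$, with
$V_T$ held fixed, $V$ is $\sigma_1$-Lipschitz in $p$. Hence $V_{NT}$ is
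$\beta\sigma_1$-Lipschitz, and $D_1$ is nondecreasing.

Substituting $V=V_T+D^-$ into $V_{NT}=w+QV$ gives
\begin{equation}\label{eq:D0}
D_0(p)=L(p)+\beta\theta^0\min\{D_1(\tau(p)),0\}
+\beta(1-\theta^0)\min\{D_0(\tau(p)),0\},
\end{equation}
where $L=V_T(\cdot,0)-w-QV_T$ is affine. If $L$ is nondecreasing, then (a)
follows by iteration of \eqref{eq:D0}, with $L$ and $D_1$ held fixed.

Otherwise $L$ is strictly decreasing. Let
$m=\max_{p\le q}\,(D_0(q)-D_0(p))\ge0$ be the largest rise of $D_0$. Since
$\min\{D_1,0\}$ takes values in $[-d^-,0]$, equation \eqref{eq:D0} gives
\[
m\le\beta\theta^0d^-+\beta(1-\theta^0)m\le\beta\max\{d^-,m\},
\]
and so $m\le\beta d^-$. If $d<0$, then $D_0\le d+m\le(1-\beta)d<0$, which is
(b). If $d\ge0$, then $m=0$. The middle term of \eqref{eq:D0} then vanishes
and the last is nonincreasing, which gives (c).
\end{IEEEproof}

\begin{definition}
The optimal policy is of \emph{threshold type} at availability $y$ if
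$\{p:D_y(p)\ge0\}$ is empty or of the form $[p^*,1]$.
\end{definition}

Theorem~1 of \cite{MMKM} asserts this property for both values of $y$, with
no condition on $w$ or $\theta^a$. The next theorem gives its exact range of
validity. Neither of our indexability proofs uses it.

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:ass}, and put $b=\beta(\theta^0-\theta^1)$.
\begin{enumerate}
\item At $y=1$, the optimal policy is of threshold type for every $w$.
\item At $y=0$, it is of threshold type for every $w>0$. It is of threshold
type for every real $w$ if and only if $\eta\ge b\kappa\lambda$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:shape}, the property can fail only at $y=0$ in case (c).
Let $g=V(\cdot,1)-V(\cdot,0)=D_1^+-D_0^+$, so that $0\le g(p)\le\kappa p$.
At the endpoints, \eqref{eq:DP} gives
\begin{equation}\label{eq:ends}
D_0(0)=-w-b\,g(\tau(0)),\qquad D_0(1)=\eta-w-b\,g(\tau(1)).
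\end{equation}
In case (c) we have $g=D_1-D_0^+=\kappa p-D_0^-$. These two expressions show
that $0\le g(\tau(1))-g(\tau(0))\le\kappa\lambda$. Thus $D_0(1)<D_0(0)$
forces $b>0$ and $\eta<b\kappa\lambda$, and then $D_0(0)\ge0$ forces $w\le0$.

Conversely, if $\eta<b\kappa\lambda$, then $b>0$ and we can choose
\begin{equation}\label{eq:bad}
\eta-b\kappa\tau(1)<w<-b\kappa\tau(0).
\end{equation}
By \eqref{eq:ends}, $D_0(0)>0$. The threshold property would then give
$D_0\ge0$ everywhere, hence $g(p)=\kappa p$. But then \eqref{eq:ends} gives
$D_0(1)<0$, a contradiction.
\end{IEEEproof}

\subsection{Indexability and Whittle Index Computation}

\begin{definition}
Let $\mathcal G(w)=\{s\in S:D(s,w)\le0\}$ be the set of states where resting
is optimal. The arm is \emph{indexable} if
$\mathcal G(w)\subseteq\mathcal G(w')$ whenever $w\le w'$. The
\emph{Whittle index} of $s$ is then $\inf\{w:s\in\mathcal G(w)\}$.
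\end{definition}

The main theorem of \cite{MMKM} is the case $\mu_0>\mu_1$, $\beta<1/3$ of
the following.

\begin{theorem}\label{thm:main}
If $\beta\le1/2$, the arm is indexable, whatever the other parameters are.
\end{theorem}

\begin{IEEEproof}
When the subsidy rises by $\delta\ge0$, the value \eqref{eq:J} of any fixed
policy rises by
\begin{equation}\label{eq:gain}
\delta\;\mathrm E^\phi_s\sum_{t\ge1}\beta^{t-1}(1-A(t)).
\end{equation}
This is at least $\delta$ if the policy rests first, and at most
$\delta(\beta+\beta^2+\cdots)\le\delta$ if it plays first. Taking suprema,
$V_{NT}$ rises by at least $\delta$ and $V_T$ by at most $\delta$. So the
inequality $V_T\le V_{NT}$ is preserved at every state.
\end{IEEEproof}

\begin{remark}
The proof never refers to the dynamics. It therefore also covers the variants
mentioned in \cite{MMKM}, where the transitions of $X$ depend on the action
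and availability, or where $\theta^a$ depends on the state.
\end{remark}

For larger $\beta$ we do use the dynamics. Up to an additive constant,
raising the subsidy by $\delta$ is the same as charging $\delta$ for each
play. The agent can pay the charge, or rest and give up the advantage of
playing. The next lemma concerns this cost minimization problem. It says that
one free rest is always better than a play.

\begin{lemma}\label{lem:rest}
Let $\mu_0>\mu_1$, $\delta>0$ and $K=\delta/(1-\beta)$. Let $c\ge0$ be
continuous on $S$, with $c(\cdot,0)$ and $c(\cdot,1)$ both nondecreasing or
both nonincreasing. Let $H$ be the bounded solution of
\begin{equation}\label{eq:H}
H(p,y)=\min\{h(p),\ c(p,y)+k(p)\},\qquad h=\delta+PH,\quad k=QH .
\end{equation}
Then $0\le k<h\le K$ on $[0,1]$.
\end{lemma}

\begin{IEEEproof}
The substitution $p\mapsto1-p$ replaces $\tau$ by another increasing affine
map of $[0,1]$ into itself and preserves the form of \eqref{eq:H}. So we may
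take $c$ nondecreasing. By iteration, $H$ is continuous and nondecreasing in
$p$, with $0\le H\le K$. Hence $k\ge0$, and $h$ is affine and nondecreasing
with $\delta\le h\le K$.

Suppose that $k(p)\ge h(p)$ for some $p$, and take the least such $p$. Then
$H(p,0)=H(p,1)=h(p)$. Since $H\le h$ everywhere,
\begin{equation}\label{eq:sub}
h(p)\le k(p)\le\beta h(\tau(p)).
\end{equation}
In particular $h(p)<K$ and $p<\tau(p)$.

If $p\le\tau(0)$, monotonicity gives
\[
h(p)\ge h(0)=\delta+\beta E_1H(\tau(0))\ge\delta+\beta h(p),
\]
which contradicts $h(p)<K$.

If $p>\tau(0)$, then $p=\tau(q)$ for some $q\in(0,p)$. The affine function
$h-\beta\,h\circ\tau$ is nondecreasing, because its slope is
$1-\beta\lambda$ times that of $h$. By \eqref{eq:sub} it is nonpositive at
$p$, hence also at $q$. Thus $h(q)\le\beta h(p)=k(q)$, which contradicts the
choice of $p$.
\end{IEEEproof}

\begin{theorem}\label{thm:all}
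Assume \eqref{eq:ass}. For every $\beta\in(0,1)$, all
$\theta^0,\theta^1\in[0,1]$ and every $s\in S$, the advantage $D(s,w)$ is
continuous and strictly decreasing in $w$. In particular, the arm is
indexable.
\end{theorem}

\begin{IEEEproof}
Fix $w$, and let $V$, $V_T$, $V_{NT}$, $D$ refer to this subsidy. For
$\delta>0$ put $K=\delta/(1-\beta)$ and $c=\min\{D^+,K\}$. We first check
that Lemma~\ref{lem:rest} applies for all small $\delta$. If case (c) of
Lemma~\ref{lem:shape} holds with $d>0$, then for $K\le d$ the function
$c(\cdot,1)$ is constant and $c(\cdot,0)$ is nonincreasing. In every other
case both functions are nondecreasing.

Take $H,h,k$ from Lemma~\ref{lem:rest}. Then
\begin{equation}\label{eq:H2}
H=\min\{D^-+h,\ D^++k\}.
\end{equation}
Indeed, where $D\ge0$ this is \eqref{eq:H}, since $h\le K+k$ makes the
truncation at $K$ irrelevant. Where $D<0$ both sides equal $k$, since $k<h$.

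Put $U=V+K-H$. Using $\delta+\beta K=K$, we obtain
\[
R_yp+PU=V_T+K-h,\qquad w+\delta+QU=V_{NT}+K-k .
\]
As $V_T=V-D^-$ and $V_{NT}=V-D^+$, equation \eqref{eq:H2} says that the
larger of these two quantities is $U$. So $U$ solves \eqref{eq:DP} at subsidy
$w+\delta$, and the two quantities are the action values at that subsidy.
Subtracting them gives
\begin{equation}\label{eq:step}
D(s,w+\delta)=D(s,w)-\bigl(h(p)-k(p)\bigr)<D(s,w)
\end{equation}
for all $s=(p,y)$ and all sufficiently small $\delta>0$.

Finally, $D(s,\cdot)$ is continuous, because \eqref{eq:gain} always lies in
$[0,\delta/(1-\beta)]$. By \eqref{eq:step}, its minimum over any compact
interval is attained only at the right endpoint. So it is strictly
decreasing.
\end{IEEEproof}

\begin{remark}
The quantity $(h-k)/\delta$ is a finite-difference form of the marginal work
of Ni\~no-Mora \cite{NM}, whose positivity is one of his conditions for
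indexability. Here positivity is obtained without evaluating any policy. For
$\theta^0=\theta^1=1$, Theorem~\ref{thm:all} recovers the positively
correlated case of the discounted indexability theorem of \cite{LZ}.
\end{remark}

Under \eqref{eq:ass}, the index is now easy to locate. At $w=r$ it is optimal
to rest forever, so $D\le0$. For $w\le0$ we have $0\le V\le r/(1-\beta)$, so
\eqref{eq:DP} gives $D\ge-w-\beta r/(1-\beta)$. The Whittle index of $s$ is
therefore the unique zero of $D(s,\cdot)$. It lies in
$[-\beta r/(1-\beta),\,r]$, and bisection on this interval converges to it.

\section{Numerical Examples}

The fifteen sources simulated in \cite{MMKM} all satisfy \eqref{eq:ass} and
have $\theta^0=\theta^1$. By Theorems~\ref{thm:threshold} and~\ref{thm:all},
they have threshold-type optimal policies and are indexable for every
discount factor.

Now consider a source that tends to become unavailable once it is consulted:
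\[
\beta=0.25,\quad \mu_0=0.9,\quad \mu_1=0.1,\quad \theta^0=0.9,\quad
\theta^1=0.1,\quad r=1.1,\quad \eta=0.1 .
\]
Here $b\kappa\lambda=0.16>\eta$, and \eqref{eq:bad} reads $-0.08<w<-0.02$.
For these subsidies case (c) holds, with $D_0(0)>0>D_0(1)$. The agent plays
an unavailable source known to be irrelevant, to avoid the negative subsidy.
It rests one known to be relevant, in the hope of finding it available in the
next slot. So the threshold step in the proof in \cite{MMKM} can fail even
for $\beta<1/3$, although the arm is indexable by Theorem~\ref{thm:main}.

\section{Concluding Remarks}

The indexability theorem of \cite{MMKM} follows from comparing the subsidy of
the first slot with that of all later slots together. With positive
correlation and nonnegative rewards, an auxiliary monotone dynamic program
extends it to every discount factor. That extension uses the fact that $\tau$
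is increasing and is the same for both actions. We have not settled the case
$\beta>1/2$ for negatively correlated sources, or for quality transitions
that depend on the action or on availability.

\end{document}
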